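# An Ergodic Theorem for Multistage Stochastic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The use of data in multistage stochastic programming is usually justified by independent sample paths or by a mixing condition. We show that one path of a stationary process is enough, provided the decisions may depend on the whole past and a moment of order $p>1$ is finite. Sort the observed histories into ever finer cells and count transitions. If the expected number of occupied cells is negligible compared with the length of the record, the resulting Markov chain converges in mean, for the nested distance, to the conditional law of the future given the past. This condition is also necessary when the one-step conditional laws have infinite support. The cost-to-go functions converge uniformly for programs with compact decision sets and relatively complete recourse that is continuous in the decisions; the data may enter in any measurable way. A second construction gives scenario trees that converge almost surely as the record extends into the past.

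## 1 Introduction

Let $\{\xi_s,\ s\in\mathbb Z\}$ be a stationary process with values in a complete separable metric space $(\Xi,d)$. Its *history* at date $s$ is $\zeta_s=(\xi_s,\xi_{s-1},\dots)$, an element of $Z=\Xi^{\mathbb N}$. A decision maker who plans $T\ge1$ stages ahead at date $s$ faces the problem

$$
\begin{aligned}
\min\quad & f_0(\xi_s,x_0)+E\Big\{\sum_{t=1}^T f_t(\xi_{s+t},x_{t-1},x_t)\,\Big|\,\zeta_s\Big\}\\
\text{so that}\quad & x_t\in X\text{ is a measurable function of }\zeta_{s+t},\quad t=0,\dots,T,
\end{aligned}\tag{1}
$$

where

- $X\subset\mathbb R^n$ is nonempty and compact,
- the $f_t$ are Borel, take values in $(-\infty,\infty]$, and are lsc (lower semicontinuous) in the decisions,
- $f_0(\xi,\cdot)$ is never identically $\infty$.

Constraints are expressed through the value $\infty$. Dependence on earlier decisions, or on finitely many earlier observations, is obtained by enlarging $x_t$ or $\xi_s$.

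Let $K(z,\cdot)$ be the conditional law of $\zeta_1$ given $\zeta_0=z$, and write $\xi(z)$ for the most recent entry of $z$. The dynamic programming form of (1) is to minimize $f_0(\xi_s,\cdot)+Q_0(\zeta_s)$, where the *cost-to-go functions* $Q_t(z):X\to\overline{\mathbb R}$ are given by

$$
Q_T=0,\qquad Q_{t-1}(z)=\int B_t\big(\xi(z'),Q_t(z')\big)\,K(z,dz'),\tag{2}
$$

$$
B_t(\xi,q)(x)=\min_{y\in X}\{f_t(\xi,x,y)+q(y)\}.
$$

Korf and Wets [1] proved that sample averages of a random lsc function epi-converge under ergodic sampling. They were motivated by programs whose data come from a time series, such as the control of hydropower reservoirs. Their theorem settles the two-stage problem with a fixed distribution. It cannot be used to solve (2) from data, because the integrand contains the unknown kernel $K$. Nor can stretches of the record serve as separate scenarios: when all observed values are distinct, the first entry of a scenario reveals the rest.

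Conditional expectations must therefore be estimated, and each estimate becomes the input of the next. Under ergodicity alone this looks unpromising. The ergodic theorem has no rate from which to tune an estimator, and Nobel [2] showed that no procedure estimates the regression function of every bivariate ergodic process.

This paper shows that (1) can nevertheless be solved from one record, by counting transitions. Nobel's obstruction does not apply, because (2) conditions on everything that has been observed and is needed only at histories that actually occur. The first fact makes the sampling errors martingale differences. The second lets a maximal inequality take the place of mixing.

## 2 Ergodic Theorem

Fix $p\in(1,\infty)$ and a point $\xi^\circ\in\Xi$. The space $C(X)$ carries the supremum norm.

**Definition 2.1.** *The program* (1) *is regular if, for $t=1,\dots,T$, the operator $B_t(\xi,\cdot)$ maps $C(X)$ into $C(X)$ for every $\xi$, and $E\|B_t(\xi_0,0)\|^p<\infty$.*

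This asks for relatively complete recourse and for continuity in the previous decision. It asks for no continuity in $\xi$. Examples are given in Sect. 3.

To compare information structures without reference to a particular program, we use Pflug's nested distance [3].

**Definition 2.2.** *Let $\mathcal N_T$ consist of one point $\pi_T^\circ$. Let $\mathcal N_{t-1}$ be the space of probability measures on $\Xi\times\mathcal N_t$ with finite first moment, equipped with the Kantorovich distance $d_{t-1}$ associated with the metric $d+d_t$. Elements of $\mathcal N_0$ are nested distributions, and $d_0$ is the nested distance.*

A finite scenario tree determines a finitely supported nested distribution. The constant path is $\pi^\circ_{t-1}=\delta_{(\xi^\circ,\pi_t^\circ)}$. When $E\,d(\xi_0,\xi^\circ)^p<\infty$, the *nested conditional law* of the process is defined by $\Pi_T=\pi_T^\circ$ and

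$$
\Pi_{t-1}(z)=\text{the law of }\big(\xi(z'),\Pi_t(z')\big)\text{ under }K(z,dz').
$$

We now describe the estimator. A *coding scheme* is a sequence of countable Borel partitions $\mathcal G_\nu$ of $Z$ with these properties:

- each partition refines the previous one, and together they generate the Borel field;
- the cell of $z$ in $\mathcal G_\nu$ is determined by its $m_\nu$ most recent entries, where $m_\nu\le\nu/2$ and $m_\nu/\nu\to0$.

Given the record $\xi_0,\dots,\xi_\nu$, let $\Lambda_\nu$ be the number of cells of $\mathcal G_\nu$ visited by $\zeta_{m_\nu},\dots,\zeta_\nu$. The *analogues* of a date $s\in[m_\nu,\nu]$ form the set

$$
A^\nu(s)=\{u: m_\nu\le u<\nu,\ \zeta_u\text{ and }\zeta_s\text{ lie in the same cell}\}.
$$

The *empirical chain* moves from $s$ to $u+1$, with $u$ chosen uniformly in $A^\nu(s)$. Dynamic programming on this chain gives $Q^\nu_T=0$ and

$$
Q^\nu_{t-1}(s)=\frac1{|A^\nu(s)|}\sum_{u\in A^\nu(s)}B_t\big(\xi_{u+1},Q^\nu_t(u+1)\big).\tag{3}
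$$

Similarly, $\Pi_T^\nu=\pi_T^\circ$, and $\Pi^\nu_{t-1}(s)$ is the empirical measure of the pairs $(\xi_{u+1},\Pi_t^\nu(u+1))$, $u\in A^\nu(s)$. If $A^\nu(s)$ is empty we use the values $0$ and $\pi^\circ_{t-1}$. Related methods are used in hydrology [4,5].

**Theorem 2.3 (Ergodic Theorem).** *Let the process be stationary and let $\{\mathcal G_\nu\}$ be a coding scheme. Let $\varepsilon_\nu$ denote either of the following errors at the present date:*

$$
\|Q^\nu_0(\nu)-Q_0(\zeta_\nu)\|\quad\text{for a regular program,}
$$

$$
d_0\big(\Pi^\nu_0(\nu),\Pi_0(\zeta_\nu)\big)\quad\text{when }E\,d(\xi_0,\xi^\circ)^p<\infty .
$$

(a) *If $E\Lambda_\nu/\nu\to0$, then $E\varepsilon_\nu^p\to0$.*

(b) *If $\Lambda_\nu/\nu\to0$ a.s., and $\mathcal G_\nu$ changes only when $\nu$ reaches a power of $2$, then*

$$
\frac1\nu\sum_{k=1}^\nu\varepsilon_k^p\to0\quad\text{a.s.}
$$

(c) *Suppose the conditional law of $\xi_1$ given $\zeta_0$ has infinite support a.s. If the second error tends to $0$ in probability, then $E\Lambda_\nu/\nu\to0$.*

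The conditions on $\Lambda_\nu$ hold for every process as soon as $\mathcal G_\nu$ has $o(\nu)$ cells. For example, if $\Xi=\mathbb R^N$, classify each of the last $m$ observations by the dyadic cubes of side $2^{-m}$ in $[-m,m)^N$, with one more cell for the complement. For $2^j\le\nu<2^{j+1}$, take the largest $m$ that yields at most $2^{j/2}$ cells. This one scheme serves every stationary process and every regular program.

Part (b) implies that, almost surely, $\varepsilon_\nu\to0$ along a set of dates of density one. No procedure converges almost surely along all dates for every process, even for binary data and $T=1$. This follows from a theorem of Bailey and Ryabko, see [6]. Almost sure convergence is possible, however, if the present date is fixed and the record grows backward.

The cost-to-go function associated with a nested distribution is computed by

$$
\Phi_T=0,\qquad\Phi_{t-1}(\pi)=\int B_t\big(\xi,\Phi_t(\pi')\big)\,\pi(d\xi,d\pi').\tag{4}
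$$

**Theorem 2.4 (almost sure version).** *There is an explicit rule that builds a finite scenario tree from $\xi_{-\nu},\dots,\xi_0$, with the following properties. Write $\widehat\Pi^\nu\in\mathcal N_0$ for the nested distribution of its first $T$ stages.*

(a) *For every stationary process with $E\,d(\xi_0,\xi^\circ)^p<\infty$ and every $T$,*

$$
d_0\big(\widehat\Pi^\nu,\Pi_0(\zeta_0)\big)\to0\quad\text{a.s.}
$$

(b) *Given the functions $f_t$, the rule can be adjusted to them so that, for every stationary process under which the program is regular,*

$$
\|\Phi_0(\widehat\Pi^\nu)-Q_0(\zeta_0)\|\to0\quad\text{a.s.}
$$

The precursors of these theorems fall into two groups. In the first, the dependence is restricted. Estimators that converge in nested distance have been built from independent paths [7,8] and from mixing observations [9]; their target is the unconditional law of a block of the process. Finite-sample bounds for multistage programs are given in [10] for Markov data with a transition density bounded away from zero.

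The second group assumes only stationarity and ergodicity. Ornstein [11], Algoet [12] and Morvai, Yakowitz and Györfi [13] estimate the conditional law of the next observation almost surely, and [14] does so in mean. For continuous data their convergence is in the weak topology. That topology does not control the information available at later stages, and so it does not control multistage programs.

The closest result we know is that of Kohler and Walk [15]. For optimal stopping with bounded gains, they obtain convergence of the expected gain by aggregating kernel estimates with exponential weights and then averaging over record lengths. Theorem 2.3 covers all regular programs and the nested law itself, needs neither aggregation nor averaging, and identifies when plain counting works. The construction behind Theorem 2.4 extends the recurrence-time scheme of [13].

We claim no rates of convergence. The trees of Theorem 2.4 use very long records and are not proposed as a practical method.

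## 3 Stochastic Programs with Recourse

Suppose that $f_t(\xi,x,y)=c_t(\xi,x,y)$ when $y\in S_t(\xi,x)$, and that it is $\infty$ otherwise. By Berge's theorem, the program is regular under the following assumptions:

- $c_t(\xi,\cdot,\cdot)$ is continuous and $E\|c_t(\xi_0,\cdot,\cdot)\|^p<\infty$;
- $S_t(\xi,\cdot)$ is continuous, with nonempty compact values in $X$.

This includes multistage linear programs on a polytope with relatively complete recourse, since a mapping with polyhedral convex graph is Lipschitz on its domain [16, Chapter 9]. The matrices may be random. It also includes programs with finite $X$ and relatively complete recourse, optimal stopping among them.

The *sample policy* started at date $\nu$ updates the chain as the observations arrive. It chooses, measurably,

$$
x_0\in\operatorname{argmin}\{f_0(\xi_\nu,\cdot)+Q_0^\nu(\nu)\},\qquad
x_t\in\operatorname{argmin}\{f_t(\xi_{\nu+t},x_{t-1},\cdot)+Q_t^{\nu+t}(\nu+t)\}.
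$$

**Corollary 3.1.** *Let the program be regular and let $E\Lambda_\nu/\nu\to0$. Then the sample policy is feasible, and the excess of its conditional expected cost over the optimal value of* (1) *tends to $0$ in $L^1$.*

**Proof.** Put $\varepsilon_{t,\nu}=\|Q^\nu_t(\nu)-Q_t(\zeta_\nu)\|$. Theorem 2.3 applies to $\varepsilon_{t,\nu}$, since it is the error for the program made of the last $T-t$ stages. The choice of $x_t$ gives

$$
f_t(\xi_{\nu+t},x_{t-1},x_t)+Q_t(\zeta_{\nu+t})(x_t)\le B_t\big(\xi_{\nu+t},Q_t(\zeta_{\nu+t})\big)(x_{t-1})+2\varepsilon_{t,\nu+t}.
$$

The right side is finite, so $x_t$ is feasible. Given $\zeta_{\nu+t-1}$, its first term has conditional expectation $Q_{t-1}(\zeta_{\nu+t-1})(x_{t-1})$. Summing over $t$, and using the analogous inequality for $x_0$, bounds the excess by $2\sum_{t<T}E\{\varepsilon_{t,\nu+t}\,|\,\zeta_\nu\}$. □

Part (b) of the theorem gives information about the costs actually incurred when a system is operated indefinitely.

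**Corollary 3.2.** *Let $f_1=\dots=f_T=f$, where $f$ is continuous in the decisions and $0\le f\le C$. Assume the hypotheses of Theorem 2.3(b). Every $T$ dates, restart stages $1,\dots,T$ of the sample policy from the current decision, and call the resulting decisions $x_s$. Then for every nonanticipative policy $\{x'_s\}$, even one based on knowledge of the law of the process,*

$$
\limsup_\nu\frac1\nu\sum_{s=1}^\nu\big[f(\xi_s,x_{s-1},x_s)-f(\xi_s,x'_{s-1},x'_s)\big]\le\frac CT\quad\text{a.s.}
$$

**Proof.** Consider the dates $s+1,\dots,s+T$ that follow a restart, and condition on $\zeta_s$. The expected cost of the sample policy is at most $Q_0(\zeta_s)(x_s)+2\sum_{0<t<T}E\{\varepsilon_{t,s+t}\,|\,\zeta_s\}$. That of the competitor is at least $Q_0(\zeta_s)(x_s')$. Since $0\le f\le C$, the oscillation of $Q_0(\zeta_s)$ on $X$ is at most $C$.

Costs and errors are bounded, so the strong law for martingale differences removes the conditional expectations from the averages. By Theorem 2.3(b), the errors average to $0$. □

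## 4 Stochastic Programs with Induced Constraints

Now let the $f_t$, $t\ge1$, be arbitrary nonnegative random lsc functions. Recourse need not be relatively complete, and $Q_0(z)$ may take the value $\infty$. For $\kappa\in\mathbb N$ define

$$
f_t^\kappa(\xi,x,y)=\min\Big\{\kappa,\ \min_{x',y'\in X}\big[f_t(\xi,x',y')+\kappa|x-x'|+\kappa|y-y'|\big]\Big\}.
$$

These functions are bounded and Lipschitz in the decisions, so they define regular programs. Let $Q_t^{[\kappa]}$ and $\Phi_t^{[\kappa]}$ be the corresponding solutions of (2) and (4).

**Theorem 4.1.** *Let $f_1,\dots,f_T\ge0$. The rule of Theorem 2.4 can be adjusted to these functions so that the following holds. For every stationary process there is a sequence $\kappa_\nu\uparrow\infty$, depending on its law, such that*

$$
f_0(\xi_0,\cdot)+\Phi_0^{[\kappa_\nu]}(\widehat\Pi^\nu)\ \xrightarrow{\ e\ }\ f_0(\xi_0,\cdot)+Q_0(\zeta_0)\quad\text{a.s.},
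$$

*where $\xrightarrow{e}$ denotes epi-convergence. In particular, cluster points of minimizers of the left side minimize the right side.*

**Proof.** We have $f_t^\kappa\uparrow f_t$. On a compact set, minimization commutes with increasing limits of lsc functions. Backward induction and monotone convergence therefore give $Q_t^{[\kappa]}\uparrow Q_t$. An increasing sequence of lsc functions epi-converges to its supremum [16, Proposition 7.4].

By Theorem 2.4(a) and Lemma 6.4 below, one rule gives

$$
r_{\nu,\kappa}:=\|\Phi_0^{[\kappa]}(\widehat\Pi^\nu)-Q_0^{[\kappa]}(\zeta_0)\|\to0\quad\text{a.s., for every }\kappa .
$$

Choose strictly increasing $\nu_\kappa$ with $P\{\sup_{\nu\ge\nu_\kappa}r_{\nu,\kappa}>1/\kappa\}\le2^{-\kappa}$, and set $\kappa_\nu=\kappa$ for $\nu_\kappa\le\nu<\nu_{\kappa+1}$. Then $r_{\nu,\kappa_\nu}\to0$ a.s. by the Borel–Cantelli lemma. Uniformly vanishing perturbations do not affect epi-limits. □

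A standard category argument shows that the dependence on the law cannot be removed, and hence that regularity cannot simply be dropped from Theorem 2.3.

**Example 4.2.** Let $\Xi=\{0,1\}$, $X=[0,1]$, $T=1$ and $f_0(\xi,x)=x$. Let $f_1(\xi,x,y)=0$ if $x\ge\xi$, and $\infty$ otherwise. The optimal decision $x^*$ is $1$ if $P\{\xi_1=1\,|\,\zeta_0\}>0$, and $0$ otherwise.

Suppose that some $x^\nu(\xi_{-\nu},\dots,\xi_0)\in X$ converged in probability to $x^*$ under every ergodic law $P$. Then $P\mapsto E_Px^*$ would be a pointwise limit of weakly continuous functions. The ergodic laws with $P\{\xi_0=1\}<1/2$ form a nonempty Polish space, in which periodic laws are dense [17]. By Baire's theorem, the limit would have a point of continuity there.

But $E_Px^*<1/2$ at the periodic laws. And $E_Px^*=1$ on the dense set of laws obtained by flipping each symbol of an ergodic process independently with a small probability. So there is no point of continuity.

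## 5 Probabilistic Framework

We work on $\Xi^{\mathbb Z}$ with the shift $\varphi$, and put $\mathcal F_s=\sigma(\zeta_s)$. For a separable Banach space $\mathbb E$, the space $L^p(Z;\mathbb E)$ and its norm $\|\cdot\|_p$ refer to the law of $\zeta_0$. The operator $Kg(z)=\int g(z')K(z,dz')$ is a contraction on this space, and

$$
E\{g(\zeta_{s+1})\,|\,\mathcal F_s\}=Kg(\zeta_s).
$$

The error at the present date depends on errors at other dates of the same record. To control them together, we consider many overlapping records at once.

A *frame* consists of an integer $\ell\ge1$ and a countable Borel partition $\mathcal G$ of $Z$. Put $I=\{0,\dots,2\ell\}$ and $J=2\ell+1$. Let $\Lambda$ be the number of cells visited by $\zeta_s$, $s\in I$. A *window* is an interval $W=[a,b]\subset I$ that contains $\ell$. For $s\in W$ let

$$
A_W(s)=\{u\in[a,b):\zeta_u\text{ and }\zeta_s\text{ lie in the same cell}\}.
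$$

For a function $h$ on $I$, let $\operatorname{Av}_Wh(s)$ be its average over $A_W(s)$, with the value $0$ if this set is empty. Put $h^+(u)=h(u+1)$ for $u<2\ell$, and $h^+(2\ell)=0$. Finally, let

$$
|h|_I=\Big(\frac1J\sum_{s\in I}\|h(s)\|^p\Big)^{1/p},\qquad Mh(s)=\max_{W\ni s}\operatorname{Av}_Wh(s)\quad(h\ge0).
$$

Writing $g\circ\zeta$ for $s\mapsto g(\zeta_s)$, stationarity and Birkhoff's theorem give

$$
E|g\circ\zeta|_I^p=\|g\|_p^p,\qquad E\big\{\lim_{\ell\to\infty}|g\circ\zeta|_I\big\}\le\|g\|_p.\tag{5}
$$

**Lemma 5.1.** *The following hold on every sample path.*

(a) *$|Mh|_I\le c\,|h|_I$ for all $h\ge0$, where $c=2p/(p-1)$.*

(b) *Let $L(s)=\min_{W\ni s}|A_W(s)|$. For every integer $r\ge1$, at most $2r\Lambda$ dates $s\in I$ have $L(s)<r$.*

**Proof.** List the visits to one cell as $u_1<u_2<\cdots$, and let $s=u_j$. The set $A_W(s)$ is the union of a run of consecutive visits ending at $u_{j-1}$ and a run beginning at $u_j$; either run may be empty. Hence $Mh(s)$ is at most the left maximal average of the sequence $\{h(u_i)\}$ at $j-1$, plus its right maximal average at $j$. By the Hardy–Littlewood theorem for sequences [18], each one-sided maximal operator has norm at most $p/(p-1)$ on $p$-summable sequences. Summing over the cells gives (a).

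If $s\ge\ell$, then $A_W(s)$ contains all visits to the cell of $s$ during $[\ell,s)$. If $s<\ell$, it contains all those during $[s,\ell)$. So $L(s)<r$ forces $s$ to be among the first $r$ visits to its cell from date $\ell$ on, or among the last $r$ visits before $\ell$. This gives (b). □

## 6 Scalarization of Nested Recursions

Both errors in Theorem 2.3 come from one kind of recursion.

**Definition 6.1.** *A nested recursion consists of separable Banach spaces $\mathbb E_0,\dots,\mathbb E_T$ and Borel maps $B_t:\Xi\times\mathbb E_t\to\mathbb E_{t-1}$ such that*

$$
\|B_t(\xi,q)-B_t(\xi,q')\|\le\|q-q'\|,\qquad E\|B_t(\xi_0,0)\|^p<\infty .
$$

*Its true and empirical solutions are given by* (2) *and* (3).

By backward induction, $V_t(z):=B_t(\xi(z),Q_t(z))$ belongs to $L^p(Z;\mathbb E_{t-1})$, and $Q_{t-1}=KV_t$.

**Proposition 6.2.** *Each of the two errors in Theorem 2.3 equals $\|Q_0^\nu(\nu)-Q_0(\zeta_\nu)\|$ for some nested recursion.*

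**Proof.** For a regular program take $\mathbb E_t=C(X)$. The operators $B_t(\xi,\cdot)$ are nonexpansive. For fixed $q$, $x$ and $\alpha$, the set $\{\xi:B_t(\xi,q)(x)\le\alpha\}$ is the projection of a Borel set with compact sections, so it is Borel [19, Theorem 28.8]. Evaluations generate the Borel field of $C(X)$, and $B_t$ is continuous in $q$. Hence $B_t$ is Borel.

For the nested distance we use the Arens–Eells space [20]. Let $U$ be a complete separable metric space with a base point. Let $F(U)$ be the closed span of the evaluations $\delta_u$ in the dual of the space of Lipschitz functions that vanish at the base point. Then $F(U)$ is separable, $u\mapsto\delta_u$ is an isometry, and the base point is sent to $0$. By Kantorovich–Rubinstein duality, the map $\mu\mapsto\int\delta_u\,\mu(du)$ is isometric for the Kantorovich distance.

Take $\mathbb E_T=\{0\}$ and $\mathbb E_{t-1}=F(\Xi\times\mathbb E_t)$, with the sum metric and the base point $(\xi^\circ,0)$. Put $B_t(\xi,q)=\delta_{(\xi,q)}$, so that $\|B_t(\xi,0)\|=d(\xi,\xi^\circ)$. By induction, $\mathcal N_t$ embeds isometrically in $\mathbb E_t$. The embedding sends $\pi_t^\circ$, $\Pi_t$ and $\Pi^\nu_t$ to $0$, $Q_t$ and $Q_t^\nu$. □

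As in [1], we reduce the convergence of function-valued averages to that of real-valued ones. In a given frame, the worst one-step error for $g\in L^p(Z;\mathbb E)$ is

$$
\Delta g(s)=\max_{W\ni s}\big\|\operatorname{Av}_W(g\circ\zeta)^+(s)-Kg(\zeta_s)\big\|.
$$

Fix a sequence of frames with $\ell$ strictly increasing; limits are taken along this sequence. Call $g$ *good in mean* if $E|\Delta g|_I^p\to0$, and *good a.s.* if $|\Delta g|_I\to0$ a.s.

**Lemma 6.3 (scalarization).** *If all indicators of Borel subsets of $Z$ are good in one of these senses, then every $g\in L^p(Z;\mathbb E)$ is good in that sense.*

**Proof.** The map $\Delta$ is subadditive, and $\Delta(1_Aq)=\|q\|\,\Delta1_A$ for $q\in\mathbb E$. So simple functions are good. By Lemma 5.1(a),

$$
|\Delta g|_I\le c\,|g\circ\zeta|_I+|(Kg)\circ\zeta|_I .
$$

By (5), both $(E|\Delta g|_I^p)^{1/p}$ and $E\{\limsup|\Delta g|_I\}$ are at most $(c+1)\|g\|_p$. Hence the good functions form a closed set. Simple functions are dense. □

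The next lemma passes from the nested distance to costs that are only measurable in $\xi$.

**Lemma 6.4.** *Consider countably many programs whose operators $B_t(\xi,\cdot)$ preserve $C(X)$. Suppose that $b\ge0$ is a Borel function such that each $\|B_t(\xi,0)\|-b(\xi)$ is bounded above. Then $\Xi$ has a complete separable metric $d'$, with the same Borel sets, for which*

$$
d'(\xi,\xi')\le1+|b(\xi)-b(\xi')|
$$

*and for which, when the $\mathcal N_t$ are built from $d'$, all the maps $\Phi_t:\mathcal N_t\to C(X)$ are continuous. If $E\,b(\xi_0)^p<\infty$, then $Q_t=\Phi_t(\Pi_t)$ a.s.*

**Proof.** Countably many Borel maps into separable metric spaces become continuous in a finer Polish topology with the same Borel sets [19, Theorem 13.11]. Apply this to $b$ and to the maps $B_t(\cdot,q)$, with $q$ in a countable dense subset of $C(X)$. By nonexpansiveness, every $B_t$ is then jointly continuous. Choose a compatible complete metric bounded by $1$, and add $|b(\xi)-b(\xi')|$ to it to obtain $d'$.

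Suppose $\Phi_t$ is continuous and has at most linear growth. Then the integrand in (4) has the same properties, so $\Phi_{t-1}$ has at most linear growth. A convergent sequence in $\mathcal N_{t-1}$ can be represented by almost surely convergent random elements whose distances to the base point are uniformly integrable. Vitali's theorem shows that $\Phi_{t-1}$ is continuous. The last assertion follows by comparing (2) and (4). □

## 7 Proof of the Ergodic Theorem

The main step is the following one-step result. It shows that the averages over cells are accurate at most dates, in all windows simultaneously.

**Theorem 7.1.** *Consider a sequence of frames in which $\ell$ increases strictly, and the partitions refine each other and generate the Borel field of $Z$. If $\Lambda/J\to0$ in probability, every $g\in L^p(Z;\mathbb E)$ is good in mean. If $\Lambda/J\to0$ a.s., every such $g$ is good a.s.*

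**Proof.** By Lemma 6.3 we may assume that $g$ is an indicator. Then $\Delta g\le1$. The variables

$$
\eta(u)=g(\zeta_{u+1})-Kg(\zeta_u)
$$

are $\mathcal F_{u+1}$-measurable, and they satisfy $|\eta(u)|\le1$ and $E\{\eta(u)\,|\,\mathcal F_u\}=0$.

*Approximation.* Let $g_0$ be the conditional expectation of $Kg$ given one partition of the sequence, and put $w=|Kg-g_0|$. By martingale convergence, $\|w\|_p$ can be made arbitrarily small. In all later frames $g_0$ is constant on cells. So, if $A_W(s)\ne\emptyset$,

$$
\big|\operatorname{Av}_W(g\circ\zeta)^+(s)-Kg(\zeta_s)\big|\le|\operatorname{Av}_W\eta(s)|+M(w\circ\zeta)(s)+w(\zeta_s).
$$

*Blocks.* Fix an integer $r\ge1$. Cut the successive visits to each cell during $I$ into blocks of $r$ visits, the last block being possibly shorter. Let $\beta(u)$ be the absolute value of the average of $\eta$ over the block that contains $u$.

The set $A_W(s)$ consists of whole blocks and at most $2r$ other dates. Therefore

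$$
|\operatorname{Av}_W\eta(s)|\le M\beta(s)+2r/|A_W(s)|,
$$

and consequently

$$
\Delta g\le M\beta+M(w\circ\zeta)+w\circ\zeta+\frac2r+1_{\{L<r^2\}}.\tag{6}
$$

*The sampling error.* Number the blocks in the order of their first dates. The number $i(u)$ of the block that contains $u$ is $\mathcal F_u$-measurable.

Fix signs $\gamma_i=\pm1$ for $i\le2J/r$, and put $\gamma_i=0$ for larger $i$. Then $\sum_{u\in I}\gamma_{i(u)}\eta(u)$ is a sum of $J$ martingale differences bounded by $1$. By Azuma's inequality, it exceeds $2J/\sqrt r$ with probability at most $e^{-2J/r}$. Hence, outside an event $H$ with

$$
P(H)\le2^{2J/r}e^{-2J/r},
$$

it is at most $2J/\sqrt r$ for every choice of signs.

There are at most $J/r+\Lambda$ blocks. If $\Lambda\le J/r$, one choice of signs therefore makes this sum equal to $\sum_u\beta(u)$. Since $0\le\beta\le1$, we obtain $|\beta|_I^p\le2/\sqrt r$ on $\{\Lambda\le J/r\}\setminus H$. On this event, (6) and Lemma 5.1 yield

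$$
|\Delta g|_I\le c\Big(\frac2{\sqrt r}\Big)^{1/p}+\frac2r+(c+1)\,|w\circ\zeta|_I+\Big(\frac{2r^2\Lambda}J\Big)^{1/p}.\tag{7}
$$

*Conclusion.* The probabilities $P(H)$ are summable along the sequence of frames. If $\Lambda/J\to0$ a.s., then almost surely (7) holds in all but finitely many frames. By (5),

$$
E\{\limsup|\Delta g|_I\}\le c\,(2/\sqrt r)^{1/p}+2/r+(c+1)\|w\|_p .
$$

The right side can be made arbitrarily small, so $g$ is good a.s.

If $\Lambda/J\to0$ in probability, then (7) holds with probability tending to $1$. Since $|\Delta g|_I\le1$, the same right side bounds $\limsup E|\Delta g|_I$, and hence $\limsup E|\Delta g|_I^p$. So $g$ is good in mean. □

**Proof of Theorem 2.3.** By Proposition 6.2, it is enough to prove (a) and (b) for a nested recursion.

Fix a frame. For each window $W$, define $Q^W_t(s)$, $s\in W$, by (3) with $A_W$ in place of $A^\nu$. This is well defined, because $u\in A_W(s)$ implies $u+1\in W$. Put

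$$
e_t(s)=\max_{W\ni s}\|Q_t^W(s)-Q_t(\zeta_s)\|.
$$

Replace each term $B_t(\xi_{u+1},Q^W_t(u+1))$ of the recursion by $V_t(\zeta_{u+1})$. By nonexpansiveness, this changes the term by at most $e_t(u+1)$. Since $Q_{t-1}=KV_t$, we get

$$
e_{t-1}\le M(e_t^+)+\Delta V_t .
$$

We have $e_T=0$ and $|e_t^+|_I\le|e_t|_I$, so Lemma 5.1(a) gives

$$
|e_0|_I\le\sum_{t=1}^Tc^{\,t-1}\,|\Delta V_t|_I.\tag{8}
$$

The functions $V_t$ do not depend on the frame, so Theorem 7.1 applies to each term.

(a) Take the frames $\ell=\nu$, $\mathcal G=\mathcal G_\nu$. By stationarity, $E\Lambda\le2(E\Lambda_\nu+m_\nu)=o(\nu)$. Hence $E|e_0|_I^p\to0$, by (8) and Theorem 7.1.

For $0\le a\le\nu-m_\nu$, the interval $[a+m_\nu,a+\nu]$ is a window. The error at its last date is $\varepsilon_\nu\circ\varphi^a$, which has the same law as $\varepsilon_\nu$ and is at most $e_0(a+\nu)$. Averaging over $a$ gives

$$
E\varepsilon_\nu^p\le\frac{2\nu+1}{\nu-m_\nu+1}\,E|e_0|_I^p\to0 .
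$$

(b) Take the frames $\ell=2^j$, $\mathcal G=\mathcal G_\ell$. Then $\Lambda\le\Lambda_{2\ell-1}+m_{2\ell-1}+1=o(\ell)$ a.s., so $|e_0|_I\to0$ a.s.

For $\ell\le\nu<2\ell$ we have $\mathcal G_\nu=\mathcal G$, and $[m_\nu,\nu]$ is a window. Thus $\varepsilon_\nu\le e_0(\nu)$, and

$$
\sum_{\ell\le\nu<2\ell}\varepsilon_\nu^p\le J\,|e_0|_I^p=o(\ell)\quad\text{a.s.}
$$

Summing over the dyadic intervals proves (b).

(c) Suppose that $\delta=\limsup E\Lambda_\nu/\nu>0$, and fix an integer $r>2/\delta$. At least $\Lambda_\nu\circ\varphi^\nu$ cells of $\mathcal G_\nu$ are visited during $[\nu,2\nu]$. At most $(2\nu+1)/r$ cells are visited more than $r$ times during $[0,2\nu]$.

So at least $\Lambda_\nu\circ\varphi^\nu-(2\nu+1)/r$ dates $s\in[\nu,2\nu]$ have at most $r$ analogues in the record $\xi_{s-\nu},\dots,\xi_s$. By stationarity,

$$
\limsup_\nu P\{|A^\nu(\nu)|\le r\}\ge\delta-2/r>0 .
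$$

On this event, the $\Xi$-marginal of $\Pi_0^\nu(\nu)$ is carried by at most $r$ points. Let $\rho(z)$ be the Kantorovich distance from the conditional law of $\xi_1$, given $\zeta_0=z$, to the set of such measures. That set is closed, so $\rho(\zeta_0)>0$ a.s.

The nested distance dominates the Kantorovich distance between the $\Xi$-marginals. Hence $\varepsilon_\nu\ge\rho(\zeta_\nu)$ on the event above. The law of $\rho(\zeta_\nu)$ does not depend on $\nu$, so $\varepsilon_\nu$ cannot tend to $0$ in probability. □

## 8 Proof of the Almost Sure Version

We may assume that $p\le2$. Choose successively finer countable Borel partitions of $\Xi$, where the cells of the $k$-th partition have diameter at most $1/k$. Let $[\xi]_k$ be a fixed point of the cell that contains $\xi$; call it the *symbol of level $k$*.

Starting from $\lambda_1=0$, define

$$
\tau_k=\min\{\tau\ge1:[\xi_{-\tau-i}]_k=[\xi_{-i}]_k\text{ for }0\le i\le\lambda_k\},
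$$

$$
\sigma_k=1-\tau_k,\qquad\lambda_{k+1}=\lambda_k+\tau_k+\lambda_k\circ\varphi^{\sigma_k}.
$$

Thus $\sigma_k\le0$ is the date that follows the latest earlier occurrence of the present pattern. The trees are defined by $\Gamma_t^0=\pi_t^\circ$, $\Gamma^k_T=\pi^\circ_T$ and

$$
\Gamma^k_{t-1}=\frac1k\sum_{j=1}^k\delta_{G_{t,j}\circ\varphi^{\sigma_j}},\qquad G_{t,j}=\big([\xi_0]_j,\Gamma_t^{j-1}\big).\tag{9}
$$

In words, tree number $k$ has $k$ equally likely branches. Branch $j$ leads to the date $\sigma_j$, and carries tree number $j-1$ as it would have been built at that date. A branch that ends early is continued by the constant $\xi^\circ$. The construction does not depend on $T$.

The last term in the definition of $\lambda_{k+1}$ is what we add to the scheme of [13]. It makes the next pattern contain everything that was consulted in building the new subtree.

Let $\mathcal H_k$ be generated by $\lambda_k$ and the symbols $[\xi_{-i}]_k$, $0\le i\le\lambda_k$.

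**Lemma 8.1.** *Outside a shift-invariant null set, all the $\tau_k$ are finite, and the following hold.*

(a) *The event $\{\lambda_k=m\}$ is determined by $[\xi_{-m}]_k,\dots,[\xi_0]_k$.*

(b) *The fields $\mathcal H_k$ increase and generate $\mathcal F_0$.*

(c) *If $Y$ is $\mathcal H_k$-measurable, then $Y\circ\varphi^{\sigma_k}$ is $\mathcal H_{k+1}$-measurable.*

(d) *For every integrable $Y$, $E\{Y\circ\varphi^{\sigma_k}\,|\,\mathcal H_k\}=E\{Y\circ\varphi\,|\,\mathcal H_k\}$.*

**Proof.** Assume (a) at level $k$; it is trivial for $k=1$. The atoms of $\mathcal H_k$ are then countably many cylinder sets. On each of them, $\tau_k$ is the first return time of $\varphi^{-1}$, which is finite a.s. by Poincaré's theorem.

The first return map $\theta_k=\varphi^{-\tau_k}$ preserves the restriction of $P$ to each atom. Since $\varphi^{\sigma_k}=\varphi\circ\theta_k$, we obtain (d).

Now read the symbols of level $k$ backward from date $0$. One knows $\lambda_k$ on reaching $-\lambda_k$, and $\tau_k$ on reaching $-\lambda_k-\tau_k$. One knows the atom of $\mathcal H_k$ that contains the path shifted to $\sigma_k$ on also reaching $\sigma_k-\lambda_k\circ\varphi^{\sigma_k}$. None of these dates precedes $-\lambda_{k+1}$, and symbols of level $k+1$ determine those of level $k$. This proves (c), the inclusion $\mathcal H_k\subset\mathcal H_{k+1}$, and (a) at level $k+1$.

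Finally, $\lambda_k\ge k-1$ and $[\xi]_k\to\xi$, so the $\mathcal H_k$ generate $\mathcal F_0$. □

**Lemma 8.2.** *Let $Y_j$ be real and $\mathcal H_j$-measurable. Suppose that $Y_j\to Y$ a.s. and $Y^*=\sup_j|Y_j|\in L^p$. Then*

$$
\overline Y_k:=\frac1k\sum_{j=1}^kY_j\circ\varphi^{\sigma_j}\to E\{Y\circ\varphi\,|\,\mathcal F_0\}\quad\text{a.s.},\qquad\sup_k|\overline Y_k|\in L^p .
$$

**Proof.** Put $R_j=E\{Y_j\circ\varphi\,|\,\mathcal H_j\}$. By the dominated convergence theorem for conditional expectations (Hunt's lemma), $R_j\to E\{Y\circ\varphi\,|\,\mathcal F_0\}$ a.s. By Doob's inequality, $\sup_j|R_j|\in L^p$.

By Lemma 8.1(c) and (d), the variables $D_j=Y_j\circ\varphi^{\sigma_j}-R_j$ are martingale differences, with $\|D_j\|_p\le2\|Y^*\|_p$. Since $1<p\le2$, Burkholder's inequality gives

$$
E\Big|\sum_{j\le k}D_j/j\Big|^p\le C_p\sum_jE|D_j|^p/j^p<\infty .
$$

So this martingale converges a.s., and its supremum belongs to $L^p$. By Kronecker's lemma, $k^{-1}\sum_{j\le k}D_j\to0$ a.s. Summation by parts bounds these averages by twice the supremum of the martingale. Adding the averages of the $R_j$ proves both assertions. □

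**Proof of Theorem 2.4.** By (9), Lemma 8.1(c) and induction on $k$, the tree $\Gamma_t^k$ is $\mathcal H_{k+1}$-measurable. Hence $G_{t,j}$ is $\mathcal H_j$-measurable. We show by backward induction on $t$ that

$$
\Gamma_t^k\to\Pi_t(\zeta_0)\ \text{ a.s.},\qquad\sup_kd_t(\Gamma_t^k,\pi_t^\circ)\in L^p.\tag{10}
$$

This is trivial for $t=T$. Assume it for $t$. Then $G_{t,j}\to(\xi_0,\Pi_t(\zeta_0))$ a.s., and the supremum of the distances from $G_{t,j}$ to $(\xi^\circ,\pi_t^\circ)$ belongs to $L^p$.

For a Lipschitz function $\psi$ on $\Xi\times\mathcal N_t$, apply Lemma 8.2 to $Y_j=\psi(G_{t,j})$. It gives

$$
\int\psi\,d\Gamma^k_{t-1}\to\int\psi\,d\Pi_{t-1}(\zeta_0)\quad\text{a.s.}
$$

Let $\psi$ run through a countable family of bounded Lipschitz functions that determines weak convergence, and also take for $\psi$ the distance to $(\xi^\circ,\pi_t^\circ)$. Weak convergence together with convergence of first moments is Kantorovich convergence [21, Theorem 6.9]. This proves the first part of (10) for $t-1$. For the last choice of $\psi$ we have $\overline Y_k=d_{t-1}(\Gamma^k_{t-1},\pi^\circ_{t-1})$, which gives the second part.

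Given $\xi_{-\nu},\dots,\xi_0$, let $k(\nu)$ be the largest $k\ge0$ with $\lambda_{k+1}\le\nu$, and put $\widehat\Pi^\nu=\Gamma_0^{k(\nu)}$. By Lemma 8.1(a), this tree is determined by the record. Since $k(\nu)\to\infty$ a.s., (10) proves (a).

For (b), apply Lemma 6.4 with $b(\xi)=\sum_t\|B_t(\xi,0)\|$, and build the trees for the metric $d'$. This metric depends only on the $f_t$. If the program is regular, then $E\,d'(\xi_0,\xi^\circ)^p<\infty$. Part (a) and the continuity of $\Phi_0$ now give

$$
\Phi_0(\widehat\Pi^\nu)\to\Phi_0(\Pi_0(\zeta_0))=Q_0(\zeta_0)\quad\text{in }C(X),\ \text{a.s.}\qquad\square
$$
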